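# The Exact Price of Finite Look-Ahead in the Continuous-Time Parking Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driver wants to park at minimal expected distance from a target. Free lots arrive as a homogeneous Poisson process whose unknown intensity $\Lambda$ has a prior with $\mathbb E[1/\Lambda]<\infty$. We determine how much the $m$-step look-ahead rule can lose against the Bayes optimal rule. For every $m\ge1$, the supremum over all such priors of the ratio of their expected costs equals $1+\kappa/m$, with an explicit constant $\kappa\approx0.1887$. Mixtures of two gamma distributions come arbitrarily close to this value, whereas for a single gamma prior the ratio is at most $1+3\cdot4^{-m}$. For a non-degenerate prior no finite depth is optimal, unless it is optimal to take the first free lot. For gamma priors we also find the leading term of the error in the stopping thresholds as the posterior shape parameter grows.

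*2020 MSC*: Primary: 60G40; secondary: 62L15, 90C39.

*Keywords*: optimal stopping, parking problem, look-ahead rule, mixed Poisson process, sharp inequality.

## Introduction

In the parking problem a driver moves along a one-way street and must accept or reject each free lot when she reaches it. She pays the distance between the accepted lot and her target. If she does not know the intensity of free lots, then every lot she passes also tells her something about the lots to come.

Ankirchner, Bernburg and Thiel [2026] study this problem for a Poisson process with gamma distributed intensity. They describe the optimal rule by an infinite system of differential equations and compare it with the One-Step-Look-Ahead (OSLA) rule. Their computations indicate that the OSLA rule is not optimal, but that its thresholds are often very close to the optimal ones. How far can this near-optimality be pushed? Does it hold for other priors, and what is gained by looking several lots ahead?

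We answer these questions for the distance cost. Let $C_m$ be the expected cost of the $m$-step look-ahead rule and $C_\infty$ the minimal expected cost. We prove that for every $m\ge1$

$$\sup\frac{C_m}{C_\infty}=1+\frac{\kappa}{m},\qquad \kappa:=\max_{0<u<\ln2}\frac{u(2e^{-u}-1)}{u+2e^{-u}-1}\approx0.1887, \tag{1}$$

where the supremum runs over all priors under which the costs are finite. Thus the OSLA rule never loses more than $19\%$. A relative error of at most $\varepsilon$ for all these priors is achieved if and only if $m\ge\kappa/\varepsilon$. For gamma priors, in contrast, a depth of order $\ln(1/\varepsilon)$ is enough.

The lower bound in (1) comes from a street that is either nearly full or nearly empty. For the upper bound we first express the value of continuing as an expected count of lots. We then show that the optimal thresholds differ from the look-ahead thresholds by a fraction of at most $1/(em)$. This allows us to build an $m$-step strategy whose value controls $m$ times the loss, separately for each value of the intensity.

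**Comparison with the literature.** The parking problem goes back to MacQueen and Miller [1960], and Sakaguchi and Tamaki [1982] treat it in continuous time. Look-ahead rules and their optimality in monotone problems are presented in [Ferguson, Chapter 5]. Error bounds for rolling horizon policies in discounted and average cost control are given by Hernández-Lerma and Lasserre [1990].

The closest work is [Ankirchner et al., 2026]. We take from it the model, the explicit OSLA thresholds for gamma priors, and the observation that the problem is not monotone. As reported there, Tamaki [1985] found the OSLA rule to be suboptimal in a Bayesian model in discrete time. In continuous time, Ankirchner et al. conjecture suboptimality and support it numerically. Theorem 2 below proves it for every depth. We know of no earlier bound on the cost ratio in (1).

Gnedin and Derbazi [2025] determine when the myopic rule is optimal in a last-success problem with a negative binomial prior. Ankirchner and Thiel [2026] study regret in repeated parking, and Paindaveine [2026] finds the asymptotic minimax constant for stopping on the last success with unknown odds. The last two papers compare with an agent who knows the parameter. Our benchmark has the same information as the driver, so (1) measures only the effect of the limited planning horizon.

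## 1 Model and main results

The street is $[S,\infty)$ with $S<0$, and the target is $0$. By a *prior* we mean a probability measure $\pi$ on $(0,\infty)$ with $\int\lambda^{-1}\pi(d\lambda)<\infty$. Without this condition every rule has infinite expected cost. For a gamma distribution it says that the shape parameter exceeds $1$.

Let $\Lambda$ have law $\pi$. Given $\Lambda=\lambda$, let $(N_t)_{t\ge S}$ be a Poisson process with intensity $\lambda$ and $N_S=0$. Its jump times $T_1<T_2<\dots$ are the free lots, and parking at $t$ costs $|t|$. We write $\mathbb E_\lambda$ for the expectation given $\Lambda=\lambda$, and $\mathbb E_{t,k}$ for the expectation given $N_t=k$. The posterior given $N_t=k$ is

$$\pi_{t,k}(d\lambda)=\frac{\lambda^ke^{-\lambda(t-S)}}{M_k(t)}\,\pi(d\lambda),\qquad M_k(t):=\int\lambda^ke^{-\lambda(t-S)}\pi(d\lambda).$$

For $t\in[S,0]$ let $\tau_t^j$ be the $j$-th lot after $t$, and let $\tau_t^0:=t$. An *index at $t$* is a stopping time $J$ of the sequence $(\tau_t^j)_{j\ge1}$ with $1\le J\le N_0-N_t+1$. The upper limit is no restriction, since rejecting a lot beyond the target only raises the cost. For $m\in\mathbb N\cup\{\infty\}$ let $\mathcal J_t^m$ be the set of indices with $J\le m$, and put

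$$W^m(t,k):=\inf_{J\in\mathcal J_t^m}\mathbb E_{t,k}|\tau_t^J|.$$

The *$m$-step look-ahead rule* $\tau^{(m)}$ stops at the first $T_k$ such that $T_k>0$ or $|T_k|\le W^m(T_k,k)$. Its expected cost is $C_m:=\mathbb E|\tau^{(m)}|$. For $m=1$ this is the OSLA rule.

The rule $\tau^{(\infty)}$ is optimal. Indeed, if rewards $X_k$ satisfy $\mathbb E\sup_kX_k<\infty$ and $\limsup_kX_k\le X_\infty$, then it is optimal to stop as soon as the reward is at least the best conditional expected reward from continuing [Ferguson, Chapter 3]. We apply this to $X_k=-|T_k|$ and $X_\infty=-\infty$, and use the Markov property of $N$.

Our main result is the following.

**Theorem 1.** *Let $m\in\mathbb N$ and $S<0$. For every prior,*

$$C_m\le\Big(1+\frac\kappa m\Big)C_\infty .$$

*The factor cannot be lowered, even for priors with two atoms or for mixtures of two gamma priors.*

By Lemma 5 below there are thresholds $t_k^m\in[S,0)$ such that $\tau^{(m)}$ stops at the first $T_k$ with $T_k\ge t_k^m$. The next theorem compares them with the optimal thresholds.

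**Theorem 2.** *Let $m,k\in\mathbb N$.*

*(a) For every prior,*

$$e^{-1/(em)}\,|t_k^m|\le|t_k^\infty|\le|t_k^m|.$$

*If $1/(em)$ is replaced by $\theta/(em)$ with $0<\theta<1$, then for each sufficiently large $m$ the first inequality fails for some prior and $k=1$.*

*(b) Suppose that $\pi$ is not a point mass. If $t_k^\infty>S$, then $t_k^m<t_k^\infty$. Moreover, $C_m=C_\infty$ if and only if $t_1^\infty=S$, that is, if and only if $\tau^{(\infty)}$ always takes the first free lot.*

For gamma priors the errors are much smaller.

**Theorem 3.** *Let $m\in\mathbb N$, and let $\pi$ be the gamma distribution with shape $\alpha>1$ and rate $\beta$.*

*(a) We have $C_m\le(1+3\cdot4^{-m})\,C_\infty$.*

*(b) Put $\beta_0:=\beta+|S|$ and $a:=\alpha+k-1$. If $t_k^1>S$, then*

$$t_k^\infty-t_k^m=\beta_0\,\frac{(m+2)^m-(m+1)^m}{(m+1)!}\,\frac{(\ln2)^{m+1}}{a^{m+2}}\,\big(1+o(1)\big),$$

*where the term $o(1)$ depends only on $m$ and $a$, and tends to zero as $a\to\infty$ with $m$ fixed.*

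We do not claim that the base $4$ in (a) is optimal. Theorems 1 and 2 are proved in Sections 2–4, and Theorem 3 in Section 5. First we show that Theorem 1 has no analogue for the whole class of cost functions allowed in [Ankirchner et al., 2026].

**Example 1.** Let $S=-1$ and use the cost $|t|+\mathbf 1_{[-1/2,-1/4]}(t)$, which models a parking fee as in Example 3 of that paper. Define the look-ahead rule with this cost. Take the gamma prior with shape $L^2$ and rate $L$, fix $m$, and let $L\to\infty$.

With probability tending to $1-e^{-1/4}$, one of the first $L$ lots lies in $[-\frac12-\frac1{4L},-\frac12)$. At any such lot the posterior of $\Lambda/L$ concentrates at $1$, uniformly. Hence the next $m$ lots all carry the fee with conditional probability at least $e^{-1/4}-o(1)>3/4$. The rule therefore stops at this lot or earlier, and pays at least $1/2$. Taking the first lot after the target costs only $L/(L^2-1)$ on average. So the cost ratio is unbounded for every $m$.

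## 2 Scores and thresholds

In this section we rewrite the value of continuing and use the new form to compare thresholds. The *score* of an index $J$ at $t$ is

$$Y(J):=J-2\cdot\mathbf 1_{\{\tau_t^J>0\}}.$$

If $N_0-N_t=n$, then $Y(J)=J$ for $J\le n$, and $Y(J)=n-1$ for $J=n+1$. In particular,

$$Y(J)=-1\ \text{ if } n=0,\qquad 0\le Y(J)\le n\ \text{ if } n\ge1,\qquad Y(J)-Y(J\wedge m)\le(n-m)^+. \tag{2}$$

Let $f_\lambda(t):=1-2e^{\lambda t}$ for $t\le0$.

**Lemma 4.** *For $t\in[S,0]$, $J\in\mathcal J_t^\infty$ and $\lambda>0$,*

$$\lambda\big(|t|-\mathbb E_\lambda|\tau_t^J|\big)=\mathbb E_\lambda Y(J)=\mathbb E_\lambda\sum_{j=0}^{J-1}f_\lambda(\tau_t^j)\le f_\lambda(t)+\lambda\int_t^0f_\lambda(s)^+\,ds. \tag{3}$$

*Proof.* With $\tau=\tau_t^J$ we have $|t|-|\tau|=(\tau-t)-2\tau^+$. Wald's identity gives $\lambda\mathbb E_\lambda(\tau-t)=\mathbb E_\lambda J$. The event $\{\tau>0\}$ is determined at time $0$, and on it $\tau=\tau_0^1$. Hence $\lambda\mathbb E_\lambda\tau^+=P_\lambda(\tau>0)$, which proves the first equality. Next,

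$$Y(J)=\sum_{j\ge0}\mathbf 1_{\{J>j\}}\big(1-2\cdot\mathbf 1_{\{\tau_t^{j+1}>0\}}\big). \tag{4}$$

Conditioning the $j$-th term on the first $j$ lots gives the second equality. For the inequality, bound the terms with $j\ge1$ by the sum of $f_\lambda^+$ over all lots in $(t,0]$. ∎

In particular, $g_\lambda(t):=\mathbb E_\lambda|\tau_t^1|$ satisfies

$$g_\lambda(t)=|t|-\frac{f_\lambda(t)}\lambda,\qquad g_\lambda'=-f_\lambda,\qquad \mathbb E_\lambda|\tau_t^J|\ge g_\lambda(t)-\int_t^0f_\lambda(s)^+ds. \tag{5}$$

For $t\in(S,0]$ and $k\ge1$ define

$$d_k^m(t):=\sup_{J\in\mathcal J_t^m}\int\lambda^{k-1}e^{-\lambda(t-S)}\,\mathbb E_\lambda Y(J)\,\pi(d\lambda). \tag{6}$$

For $k=1$ and $m<\infty$ we use this definition also at $t=S$. By Lemma 4,

$$d_k^m(t)=M_k(t)\big(|t|-W^m(t,k)\big),\qquad t\in(S,0]. \tag{7}$$

**Lemma 5.** *With the conventions $d_k^0:=0$ and $\infty-1:=\infty$,*

$$d_k^m(t)=M_{k-1}(t)-2M_{k-1}(0)+\int_t^0d_{k+1}^{m-1}(s)^+\,ds. \tag{8}$$

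*On $(S,0]$ we have $d_k^m\uparrow d_k^\infty<\infty$ as $m\to\infty$. The numbers*

$$t_k^m:=\inf\{t\in(S,0]:d_k^m(t)\le0\}$$

*lie in $[S,0)$ and are non-decreasing in $m$, and $\tau^{(m)}$ stops at the first $T_k\ge t_k^m$.*

*Proof.* Let $m<\infty$. The quotient $d_k^m(t)/M_{k-1}(t)$ is the maximal expected score under $\pi_{t,k-1}$. We compute it by backward induction from (4). The first term of (4) has expectation $1-2M_{k-1}(0)/M_{k-1}(t)$. The next lot has density $M_k(s)/M_{k-1}(t)$. If it appears at $s\le0$, the posterior becomes $\pi_{s,k}$. One can then stop and add nothing to the score, or continue and add at best $d_{k+1}^{m-1}(s)/M_k(s)$ in expectation. This proves (8).

For $t>S$ the bound $|Y(J)|\le N_0-N_t+1$ is integrable under $\pi_{t,k-1}$. Replacing $J$ by $J\wedge m$ therefore shows that $d_k^m\uparrow d_k^\infty<\infty$. Equation (8) extends to $m=\infty$ by monotone convergence.

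By (8), $d_k^m$ is continuous and strictly decreasing, with $d_k^m(0)<0$. The remaining claims follow from (7). ∎

**Lemma 6.** *For $m\in\mathbb N\cup\{\infty\}$ we have $t_k^m\le t_{k+1}^m$. The inequality is strict if $t_k^m>S$ and $\pi$ is not a point mass.*

*Proof.* We may assume that $t:=t_k^m>S$, so that $d_k^m(t)=0$. The numbers $\gamma_n(J):=\mathbb E_\lambda[Y(J)\mid N_0-N_t=n]$ do not depend on $\lambda$. By (2), $\gamma_0=-1$ and $\gamma_n\ge0$ for $n\ge1$. With $\rho_j:=M_{j+1}(0)/M_j(0)$, definition (6) becomes

$$1+\frac{d_k^m(t)}{M_{k-1}(0)}=\sup_{J\in\mathcal J_t^m}\sum_{n\ge1}\gamma_n(J)\frac{|t|^n}{n!}\,\rho_{k-1}\cdots\rho_{k+n-2}.$$

By the Cauchy–Schwarz inequality, $\rho_j$ is non-decreasing in $j$, and strictly increasing unless $\pi$ is a point mass. Replacing $k$ by $k+1$, with $t$ fixed, multiplies the $n$-th term by $\rho_{k+n-1}/\rho_{k-1}\ge\rho_k/\rho_{k-1}$. Hence $d_{k+1}^m(t)\ge M_k(0)(\rho_k/\rho_{k-1}-1)$, and both claims follow. ∎

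The next lemma shows that a slightly earlier start compensates for the limited horizon.

**Lemma 7.** *Let $m\in\mathbb N$ and $r:=e^{-1/(em)}$. Then $d_k^\infty(rt)\le d_k^m(t)$ for all $t\in(S,0)$. Consequently $t_k^\infty\le r\,t_k^m$.*

*Proof.* Let $J\in\mathcal J_{rt}^\infty$ and $A:=\{\tau_t^1>rt\}$. On $A$, the lots after $t$ are the lots after $rt$. Thus we can define $J'\in\mathcal J_t^m$ by

$$J':=J\wedge m\ \text{ on }A,\qquad J':=(N_0-N_t+1)\wedge m\ \text{ on }A^c.$$

Put $Z:=Y(J')-\mathbf 1_AY(J)$ and condition on $N_0-N_t=n$. Then $A$ has probability $r^n$.

If $n<m$, then $Z=0$ on $A$. On $A^c$ we have $n\ge1$, and so $Z=n-1\ge0$.

If $n\ge m$, then $Z=m$ on $A^c$, while $Z\ge m-n$ on $A$ by (2). The conditional mean of $Z$ is therefore at least $m-nr^n$. This is non-negative, because $\max_{x>0}xe^{-x/(em)}=m$.

It follows that for every $\lambda$

$$\mathbb E_\lambda Y(J')\ge\mathbb E_\lambda[\mathbf 1_AY(J)]=e^{-\lambda(rt-t)}\,\mathbb E_\lambda Y(J).$$

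Inserting this into (6) gives the first claim. The second follows by letting $t\downarrow t_k^m$. ∎

## 3 The upper bound

Fix $m\in\mathbb N$. We call a model *reduced* if $S=-1$ and $t_1^m=-1$. In a reduced model the look-ahead rule takes the first lot, and (8) gives $d_1^m(-1)\le0$.

**Lemma 8.** *Let $\mathcal P$ be the class of all priors or the class of gamma priors. If $C_m\le c\,C_\infty$ holds in all reduced models with prior in $\mathcal P$, then it holds for all $S<0$ and all priors in $\mathcal P$.*

*Proof.* Let $K:=\min\{k:T_k>t_k^m\}$, so that $\tau^{(m)}=T_K$ almost surely. Fix $k$ with $P(K=k)>0$ and put $S':=t_k^m$. By Lemma 6,

$$\{K=k\}=\{T_j\le t_j^m\text{ for all }j<k\}\cap\{N_{S'}=k-1\}.$$

This event is determined at time $S'$. On it, $\tau^{(\infty)}\ge\tau^{(m)}>S'$ almost surely.

Conditionally on $\{K=k\}$, the lots after $S'$ form a model with starting point $S'$ and prior $\pi_{S',k-1}\in\mathcal P$. Its posteriors agree with those of the original model. Hence $\tau^{(m)}$ and $\tau^{(\infty)}$ are its look-ahead rule and its optimal rule, and its first look-ahead threshold is $S'$. Dividing all lengths by $|S'|$ yields a reduced model with prior in $\mathcal P$. Therefore

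$$\mathbb E\big[|\tau^{(m)}|\,\big|\,K=k\big]\le c\,\mathbb E\big[|\tau^{(\infty)}|\,\big|\,K=k\big].$$

Averaging over $k$ proves the claim. ∎

**Proposition 9.** *In every reduced model, $C_m\le(1+\kappa/m)\,C_\infty$.*

We first introduce the quantities used in the proof. By (5), for $S=-1$ and known intensity $\lambda$ no rule costs less than

$$v(\lambda):=g_\lambda(-1)-\int_{-1}^0f_\lambda(s)^+ds=\begin{cases}1+(2e^{-\lambda}-1)/\lambda,&\lambda\le\ln2,\\ (\ln2)/\lambda,&\lambda>\ln2.\end{cases} \tag{9}$$

This formula and the definition of $\kappa$ give

$$v(\lambda)\ge1\quad\text{and}\quad 2e^{-\lambda}-1\le\kappa\,v(\lambda)\qquad\text{for }\lambda\le\ln2. \tag{10}$$

Write $t_1^\infty=-1+b$ and $w:=(m-1)b$. By Lemma 7,

$$0\le b\le\frac1{em},\qquad 0\le w<\frac1e. \tag{11}$$

Consider the index $J_0:=\min\{m,N_{-1+w}+1\}\in\mathcal J_{-1}^m$. It takes the first lot after $-1+w$, or the $m$-th lot if that comes earlier. Define

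$$G(\lambda):=g_\lambda(-1)-\mathbb E_\lambda|\tau^{(\infty)}|,\qquad H(\lambda):=\mathbb E_\lambda Y(J_0).$$

Here $\tau^{(\infty)}$ is the optimal rule for the prior $\pi$, evaluated under the intensity $\lambda$.

**Lemma 10.** *In a reduced model, $m\,G(\lambda)\le H(\lambda)+\kappa\,v(\lambda)$ for every $\lambda>0$.*

*Proof.* Fix $\lambda$. Put $q:=1-e^{-\lambda b}$ and $F(s):=f_\lambda(s-1)$ for $s\in[0,1]$. The function $F$ is decreasing.

*Step 1: an upper bound for $G$.* By Lemma 6, $\tau^{(\infty)}$ does not stop before $-1+b$. With probability $1-q$ there is no lot up to that point, and the rule takes the next one. Otherwise we condition on the past and apply (5) at $t=-1+b$. This gives

$$\mathbb E_\lambda|\tau^{(\infty)}|\ge g_\lambda(-1+b)-q\int_b^1F(s)^+ds.$$

Since $g_\lambda'=-f_\lambda$, we obtain

$$G(\lambda)\le\int_0^bF(s)\,ds+q\int_b^1F(s)^+ds. \tag{12}$$

*Step 2: a lower bound for $H$.* By (3),

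$$H(\lambda)=F(0)+\mathbb E_\lambda\sum_{j=1}^{J_0-1}F(T_j+1).$$

Divide $(0,w]$ into the blocks $((i-1)b,ib]$, $1\le i\le m-1$. Let $i_1<\dots<i_n$ be the blocks that contain one of the points $T_j+1$. Then $n\le J_0-1$, and $T_j+1\le i_jb$ for $j\le n$. Hence

$$\sum_{j=1}^{J_0-1}F(T_j+1)^+\ge\sum_{j=1}^nF(i_jb)^+.$$

Each block is occupied with probability $q$. We bound the negative parts by their sum over all points in $(0,w]$ and get

$$H(\lambda)\ge F(0)+q\sum_{i=1}^{m-1}F(ib)^+-I,\qquad I:=\lambda\int_0^wF(s)^-ds. \tag{13}$$

*Step 3: the term $I$.* Suppose that $F(s)<0$ for some $s\le w$, and put $y:=\lambda(1-s)<\ln2$. From $e^{-y}\le1-y+y^2/2$ we obtain

$$\lambda F(s)^-=\frac{y(2e^{-y}-1)}{1-s}\le\frac{y(1-y)^2}{1-s}\le\frac4{27(1-s)}.$$

Moreover $-\ln(1-w)\le\frac54w$ on $[0,1/e]$. By convexity it suffices to check this at $1/e$, where the two sides are $0.4586\ldots$ and $0.4598\ldots$. Taking $u=1/3$ in (1) shows that $\kappa>0.188>5/27$. Thus

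$$I\le\tfrac5{27}\,w\le\kappa w. \tag{14}$$

*Step 4: the case $\lambda\le\ln2$.* Here $F\le F(0)\le0$. Inequality (12) gives $mG(\lambda)\le mb\,F(0)\le wF(0)$. With (13), (14) and (10),

$$mG(\lambda)-H(\lambda)\le(1-w)(2e^{-\lambda}-1)+\kappa w\le\kappa\,v(\lambda).$$

*Step 5: the case $\lambda>\ln2$.* Now $F(0)>0$. We use (12), a left Riemann sum for the non-increasing function $F^+$, and $mb\le1$:

$$\begin{aligned}mG(\lambda)&\le m(1-q)\int_0^bF(s)^+ds+mq\int_0^1F(s)^+ds\\&\le(1-q)F(0)+q\sum_{i=0}^{m-1}F(i/m)^+\\&\le F(0)+q\sum_{i=1}^{m-1}F(ib)^+.\end{aligned}$$

By (13), $mG(\lambda)-H(\lambda)\le I$. If $\lambda(1-w)\ge\ln2$, then $I=0$. Otherwise $v(\lambda)=(\ln2)/\lambda>1-w>w$, and (14) gives $I\le\kappa v(\lambda)$. ∎

*Proof of Proposition 9.* In a reduced model we have

$$\int G\,d\pi=C_m-C_\infty,\qquad\int H\,d\pi\le d_1^m(-1)\le0,\qquad\int v\,d\pi\le C_\infty.$$

Integrating the inequality of Lemma 10 yields $m(C_m-C_\infty)\le\kappa C_\infty$. ∎

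## 4 The lower bounds

By scaling we may take $S=-1$ in the constructions. Let $u\approx0.347$ be a maximizer in (1) and put $\varphi:=2e^{-u}-1$. Then $g_u(-1)=1+\varphi/u$ and $\kappa=\varphi/g_u(-1)$. For $p\in(0,1)$ and large $L$ consider the prior

$$\pi=p\,\delta_u+(1-p)\,\delta_L. \tag{15}$$

Under the intensity $L$, the next $m$ lots bring the driver only about $m/L$ closer to the target, although she could drive almost all the way. The look-ahead rule overlooks this gain. We need two estimates.

First, (3) shows that every $J\in\mathcal J_{-1}^m$ satisfies

$$\mathbb E_\lambda Y(J)\le U(\lambda):=\min\Big\{m,\ f_\lambda(-1)+\lambda\int_{-1}^0f_\lambda(s)^+ds\Big\}.$$

Since $U(u)=-\varphi$, we get

$$d_1^m(-1)\le\int U\,d\pi\le-p\varphi+(1-p)m. \tag{16}$$

Second, put $\varepsilon:=L^{-1/2}$. For $t\in[-1,-\varepsilon)$ let $J_t$ be the index that equals $1$ if $\tau_t^1>t+\varepsilon$, and $N_0-N_t+1$ otherwise. Its expected cost under the intensity $\lambda$ is

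$$R(\lambda,t)=e^{-\lambda\varepsilon}g_\lambda(t+\varepsilon)+\frac{1-e^{-\lambda\varepsilon}}\lambda.$$

As $L\to\infty$ and $t\to-1$,

$$R(u,t)\to g_u(-1),\qquad R(L,t)\to0,\qquad g_L(-1)\to1. \tag{17}$$

*Proof of Theorem 1.* The upper bound follows from Lemma 8 and Proposition 9.

For the lower bound choose $p>m/(m+\varphi)$ in (15). Then $\int U\,d\pi<0$ by (16), so the look-ahead rule takes the first lot. Therefore

$$\frac{C_m}{C_\infty}\ge\frac{\int g_\lambda(-1)\,\pi(d\lambda)}{\int R(\lambda,-1)\,\pi(d\lambda)}. \tag{18}$$

By (17), as $L\to\infty$ the right-hand side tends to

$$1+\frac{1-p}{p\,g_u(-1)}.$$

As $p\downarrow m/(m+\varphi)$, this limit tends to $1+\kappa/m$.

Now fix $p$ and $L$, and replace each atom by a gamma distribution with the same mean and with shape tending to infinity. These mixtures converge weakly to (15), and $\mathbb E[\Lambda^{-2}]$ stays bounded. The function $U$ is bounded and continuous. The two integrands in (18) are continuous and lie between $0$ and $1+1/\lambda$. So all three integrals converge. In particular, eventually $\int U\,d\pi<0$ and (18) holds for the mixtures. Hence they give the same supremum. ∎

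*Proof of Theorem 2.* (a) The inequalities follow from Lemmas 5 and 7. For sharpness take $p=m/(m+\varphi)$ and $L=em$ in (15). Then $t_1^m=-1$ by (16). Put $t:=-1+\theta/L$. Using $J_t$ in (6), together with (3), gives

$$d_1^\infty(t)\ge p\,e^{-u\theta/L}\,u\big(|t|-R(u,t)\big)+(1-p)\,e^{-\theta}L\big(|t|-R(L,t)\big).$$

Let $m\to\infty$. Then $p\to1$ and $(1-p)L\to e\varphi$. By (17) the right-hand side tends to $\varphi(e^{1-\theta}-1)>0$. For large $m$ we conclude that

$$|t_1^\infty|<1-\frac{\theta}{em}\le e^{-\theta/(em)}|t_1^m|.$$

(b) Let $S$ be arbitrary and $t_k^\infty>S$. By Lemma 6, $t_k^\infty<t_{k+1}^\infty<\cdots$. We show by induction on $m$ that

$$d_j^m(t)<d_j^\infty(t)\qquad\text{for all }j\ge k\text{ and }t\in(S,t_{j+1}^\infty). \tag{19}$$

By (8),

$$d_j^\infty(t)-d_j^m(t)=\int_t^0\big(d_{j+1}^\infty(s)^+-d_{j+1}^{m-1}(s)^+\big)\,ds,$$

and the integrand is non-negative. On $(t,t_{j+1}^\infty)$ we have $d_{j+1}^\infty>0$, which settles $m=1$. For $m\ge2$ the induction hypothesis also gives $d_{j+1}^\infty>d_{j+1}^{m-1}$ on this interval. The integrand is thus positive there, and (19) follows.

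In particular $d_k^m(t_k^\infty)<d_k^\infty(t_k^\infty)=0$, so $t_k^m<t_k^\infty$.

If $t_1^\infty>S$, the event $\{t_1^m<T_1<t_1^\infty\}$ has positive probability. On it $\tau^{(m)}=T_1$, although $|T_1|>W^\infty(T_1,1)$. Switching to $\tau^{(\infty)}$ on this event strictly lowers the expected cost, so $C_m>C_\infty$. If $t_1^\infty=S$, both rules take the first lot. ∎

**Remark 1.** By (8), $d_1^1(S)=1-2P(N_0=0)$. So for a non-degenerate prior, every finite depth is strictly suboptimal as soon as a free lot before the target is more likely than not.

## 5 A comparison with gamma priors

In this section we prove Theorem 3. Part (a) rests on a tail estimate. Under a gamma prior, once the look-ahead rule is ready to park, the number of lots left before the target has a geometrically decaying tail, uniformly in the parameters. The priors (15) admit no such uniform bound.

*Proof of Theorem 3(a).* By Lemma 8 we may assume that the model is reduced. Let $p_n:=P(N_0=n)$ and $z:=1/(\beta+1)$. The distribution of $N_0$ is negative binomial:

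$$p_0=(1-z)^\alpha,\qquad\frac{p_{n+1}}{p_n}=z\,\frac{\alpha+n}{n+1}.$$

From $1-2p_0=d_1^1(-1)\le d_1^m(-1)\le0$ we get $(1-z)^\alpha\ge1/2$. This implies $\alpha z\le\ln2$. Since $(1+1/\alpha)^\alpha\ge2$, it also implies $z\le1/(\alpha+1)$. Hence $p_{n+1}\le p_n/2$ for $n\ge1$, and

$$\delta:=\mathbb E(N_0-m)^+\le p_1\sum_{j\ge1}j\,2^{1-m-j}=2^{2-m}p_1.$$

Let $t=-1+s$ with $s\in(0,1]$. By (2) and (6), $d_1^\infty(t)\le d_1^m(t)+\delta$. By (8),

$$d_1^m(t)\le d_1^m(-1)-\big(1-M_0(t)\big)\le-P(N_t\ge1)\le-sp_1.$$

The first lot has density $M_1$. With (7) and $p_1=\mathbb E[\Lambda e^{-\Lambda}]\le1/e$ we obtain

$$C_m-C_\infty=\int_{-1}^0d_1^\infty(t)^+dt\le\int_0^\infty(\delta-sp_1)^+ds=\frac{\delta^2}{2p_1}\le\frac8e\,4^{-m}.$$

It remains to show that $C_\infty\ge1$. By (9), $v(\lambda)\ge(\ln2)/\lambda$ for all $\lambda$, so $C_\infty\ge\beta\ln2/(\alpha-1)$. Finally, $\alpha z\le\ln2$ gives $\beta\ln2\ge\alpha-\ln2>\alpha-1$. ∎

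We turn to part (b). For a gamma prior, with $a=\alpha+k-1$ and $z=|t|/\beta_0$,

$$\frac{M_{k-1}(t)}{M_{k-1}(0)}=(1-z)^{-a},\qquad\frac{M_k(0)}{M_{k-1}(0)}=\frac a{\beta_0}.$$

Thus (8) gives $d_k^m(t)=M_{k-1}(0)\,h_a^m(z)$, where $h_a^0:=0$ and

$$h_a^m(z)=(1-z)^{-a}-2+a\int_0^zh_{a+1}^{m-1}(y)^+dy,\qquad a>1,\ 0\le z<1. \tag{20}$$

These functions do not depend on $\beta$ or $S$. Since $|S|/\beta_0$ can be arbitrarily close to $1$, Lemma 5 shows that $h_a^\infty:=\lim_mh_a^m$ is finite on $[0,1)$ and satisfies (20).

For $m\ge1$ the function $h_a^m$ is strictly increasing and has a unique zero $z_a^m$. We have

$$z_a^\infty\le z_a^m\le z_a^1=\zeta(a),\qquad\zeta(a):=1-2^{-1/a}.$$

If $t_k^1>S$, then $t_k^m=-\beta_0z_a^m$ for all $m\in\mathbb N\cup\{\infty\}$. For $m=1$ this is the OSLA threshold of [Ankirchner et al., 2026]. From now on we write $\ell:=\ln2$.

**Lemma 11.** *For fixed $r\ge0$ and $a\to\infty$, we have $0\le h_a^\infty(z)-h_a^1(z)=O(a^{-2})$ uniformly in $z\le\zeta(a-r)$.*

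*Proof.* Insert $(h_{a+1}^{m-1})^+\le(h_{a+1}^1)^++(h_{a+1}^{m-1}-h_{a+1}^1)$ into (20), iterate, and let $m\to\infty$. This gives

$$h_a^\infty(z)-h_a^1(z)\le\sum_{j\ge1}a(a+1)\cdots(a+j-1)\int_0^z\frac{(z-y)^{j-1}}{(j-1)!}\,h_{a+j}^1(y)^+dy.$$

The right-hand side increases with $z$, so we may take $z=\zeta(a')$ with $a':=a-r\ge8$. The $j$-th integrand vanishes for $y\le\zeta(a+j)$. Moreover, for $y\le z$,

$$z-\zeta(a+j)\le\frac{\ell\,(j+r)}{a'(a+j)},\qquad h_{a+j}^1(y)\le2\big(2^{(j+r)/a'}-1\big)\le\frac{2^{j+r+1}}{a'}.$$

The last step uses the convexity of $x\mapsto2^x$. Since $(j+r)^j/j!\le e^{j+r}$, the $j$-th term is at most

$$\frac{2(2e)^r}{a'}\Big(\frac{2e\ell}{a'}\Big)^j.$$

The sum over $j\ge1$ is $O(a^{-2})$. ∎

*Proof of Theorem 3(b).* Put $\epsilon_a:=\ell/a$ and $\hat h_a^m(\xi):=h_a^m(\zeta(a-\xi))$ for $\xi<a$. All estimates below hold as $a\to\infty$, uniformly for $\xi$ and $\eta$ in bounded sets. We have $\hat h_a^1(\xi)=2(2^{\xi/(a-\xi)}-1)$, so Lemma 11 gives

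$$\hat h_a^\infty(\xi)=2\epsilon_a\xi+O(a^{-2}). \tag{21}$$

Let $\xi_a^m$ be the zero of $\hat h_a^m$. Then $\xi_a^\infty\le\xi_a^m\le\xi_a^1=0$, and $\xi_a^\infty\to0$ by (21). The substitution $y=\zeta(a+1-\eta)$ turns (20) into

$$\hat h_a^m(\xi)=\hat h_a^1(\xi)+\int_{-\infty}^{\xi+1}\omega_a(\eta)\,\hat h_{a+1}^{m-1}(\eta)^+d\eta, \tag{22}$$

where $\omega_a(\eta):=a\,|\zeta'(a+1-\eta)|=\epsilon_a(1+o(1))$.

Define $A_0(\xi):=\xi$ and $A_m(\xi):=\int_0^{(\xi+1)^+}A_{m-1}(\eta)\,d\eta$. We claim that for every fixed $m\ge0$

$$E_a^m(\xi):=\hat h_a^\infty(\xi)-\hat h_a^m(\xi)=2\epsilon_a^{m+1}\big(A_m(\xi)+o(1)\big). \tag{23}$$

For $m=0$ this is (21). For $m\ge1$, equation (22) gives

$$E_a^m(\xi)=\int_{-\infty}^{\xi+1}\omega_a(\eta)\big[\hat h_{a+1}^\infty(\eta)^+-\hat h_{a+1}^{m-1}(\eta)^+\big]\,d\eta.$$

The bracket vanishes for $\eta\le\xi_{a+1}^\infty$ and equals $E_{a+1}^{m-1}(\eta)$ for $\eta\ge0$. On the remaining interval, whose length tends to zero, it lies between $0$ and $E_{a+1}^{m-1}(\eta)$. So (23) follows by induction.

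The functions $A_m$ can be computed with the classical Abel polynomials

$$B_0:=1,\qquad B_m(\xi):=\frac{(\xi+1)(\xi+m+1)^{m-1}}{m!}.$$

For $m\ge1$ they satisfy $B_m(-1)=0$ and $B_m'(\xi)=B_{m-1}(\xi+1)$. Since $A_0=B_1-B_0$, we obtain $A_m=B_{m+1}-B_m$ on $[-1,\infty)$. In particular,

$$A_m(0)=\frac{(m+2)^m-(m+1)^m}{(m+1)!}.$$

Let $m\ge1$. By (23), $\hat h_a^\infty(\xi_a^m)=E_a^m(\xi_a^m)\sim2\epsilon_a^{m+1}A_m(0)$. By (21) and (22), the derivative of $\hat h_a^\infty$ on $[-1,0]$ is $2\epsilon_a+O(a^{-2})$. The mean value theorem gives $\xi_a^m-\xi_a^\infty\sim A_m(0)\,\epsilon_a^m$. Applying it once more, now to $\zeta$, we find

$$z_a^m-z_a^\infty=\zeta(a-\xi_a^m)-\zeta(a-\xi_a^\infty)\sim\frac{\ell}{a^2}\,A_m(0)\,\epsilon_a^m.$$

Multiplication by $\beta_0$ completes the proof. ∎

**Remark 2.** For the OSLA rule the leading term in Theorem 3(b) is $\beta_0(\ln2)^2/(2a^3)$. For $S=-1$ and $(\alpha,\beta,k)=(2,2,5)$, $(10,10,1)$ and $(5,10,4)$ it equals $0.0033$, $0.0026$ and $0.0052$. Table 1 of [Ankirchner et al., 2026], computed with mesh size $0.001$, reports the gaps $0.003$, $0.003$ and $0.005$.

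## References

S. Ankirchner, H. Bernburg and M. P. Thiel. Learning while searching in the continuous-time parking problem. arXiv:2611.36307, 2026.

S. Ankirchner and M. P. Thiel. Learning optimal search strategies. arXiv:2603.02356, 2026.

T. S. Ferguson. *Optimal Stopping and Applications*. Electronic text, Mathematics Department, UCLA.

A. Gnedin and Z. Derbazi. The last-success stopping problem with random observation times. *Mathematical Methods of Operations Research*, 2025.

O. Hernández-Lerma and J. B. Lasserre. Error bounds for rolling horizon policies in discrete-time Markov control processes. *IEEE Transactions on Automatic Control*, 35:1118–1124, 1990.

J. MacQueen and R. G. Miller, Jr. Optimal persistence policies. *Operations Research*, 8:362–380, 1960.

D. Paindaveine. Stopping on the last success with unknown odds: asymptotic minimax optimality of the plug-in rule. arXiv:2604.07183, 2026.

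M. Sakaguchi and M. Tamaki. On the optimal parking problem in which spaces appear randomly. *Bulletin of Informatics and Cybernetics*, 20:1–10, 1982.

M. Tamaki. Adaptive approach to some stopping problems. *Journal of Applied Probability*, 22:644–652, 1985.
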